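\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Oh}{\mathcal{O}}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\UC}{UC}
\DeclareMathOperator{\wUC}{wUC}
\DeclareMathOperator{\MM}{MM}
\DeclareMathOperator{\BO}{BO}
\DeclareMathOperator{\CO}{CO}
\DeclareMathOperator{\WC}{WC}

\title{Smallest Minimal Supports by Counting Losses:\\
A Short Proof and a Correction for the Borda Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

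\begin{abstract}
A minimal support for a tournament winner is an inclusion-minimal collection of
pairwise comparisons that forces its victory. Contet, Grandi, and Mengin analysed
the smallest minimal supports of six tournament solutions. Their most involved
theorem, a formula for the size of these supports under the Borda rule, is derived
through eight lemmas. We determine this size by a direct count and two explicit
constructions, for every Borda winner of a weighted tournament with at least two
candidates. The published formula turns out to be false on a range of instances
that we identify exactly, and ours agrees with it everywhere else. The same way of
counting gives short proofs of their size formulas for the top cycle, the uncovered
set, Copeland and maximin, and of their NP-completeness theorem for the weighted
uncovered set, for each fixed number $n\geq2$ of voters.
\end{abstract}

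\section{Introduction}

A tournament records how candidates fare against one another in pairs, and a
tournament solution turns this record into a set of winners (see
\citealp{brandt2016}, for background). Someone who doubts the outcome may not need
to see the whole record: it is enough to show comparisons that leave no way for the
winner to lose. \citet{cgm} call an inclusion-minimal certificate of this kind a
\emph{minimal support} (MS), and propose the \emph{smallest} ones (SMSs) as
explanations of the outcome.

Their paper has four theorems, concerning the top cycle, the weighted uncovered
set, maximin and Borda. Most of its technical work goes into the last one
(Theorem~15 of the extended version, whose numbering we use), which we regard as
its main theorem. Take $n$ voters and $m$ candidates, so that each candidate takes
part in $N=n(m-1)$ comparisons. Suppose that a Borda winner $w$ loses $d$
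comparisons in total and wins $\mu(w,c)$ against candidate $c$, and let
$a=\min_{c\neq w}\mu(w,c)$. Their theorem gives the size of an SMS as $(m-1)d$ if
$a\leq d$, and as $N-\min(a,\lfloor N/m\rfloor)$ otherwise.

In this paper we give a short proof that the size is
\[
  \sum_{c\neq w}\max\bigl(\mu(w,c),d\bigr)\quad\text{if }a\leq d,
  \qquad\qquad
  N-\min\bigl(a,\lfloor N/m\rfloor\bigr)\quad\text{if }a>d.
\]
The hypotheses, the case distinction and the second expression are unchanged. The
first expression has to change, because \emph{the theorem is false as printed}: it
fails exactly when $a\leq d<\max_c\mu(w,c)$, which can happen with three voters and
three candidates.

After characterizing necessary winners, the original proof goes through eight
lemmas. Its second case starts from an unknown SMS, transforms it by two exchange
arguments, and branches on its score margins. We need none of these steps. One
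inequality, \eqref{eq:key} below, and an averaging argument bound every support
from below, and in each case we write down a support that meets the bound.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:ms} gives a test for
supports. Section~\ref{sec:sms} covers the four theorems in their original order,
together with the bounds and algorithms of Table~\ref{tab:results}. The Borda proof
is in Section~\ref{sec:borda} and can be read directly after Section~\ref{sec:ms}.
Section~\ref{sec:compare} presents the counterexample and its consequences. The only
outside result we use is the NP-completeness of \textsc{Set Cover}, for the
weighted uncovered set.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\toprule
Solution & Finding an SMS & Size at least & Size at most\\
\midrule
Top cycle, uncovered set & $\Oh(m^2)$ & $m-1$ & $m-1$\\
Weighted uncovered set & NP-hard & $n+m-2$ & $(n+1)(m-1)$\\
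Maximin & $\Oh(m^2\log n)$ & $\lceil n/2\rceil(m-1)$ & $n(m-1)$\\
Borda & $\Oh(m^2\log n)$ & $\lceil n(m-1)^2/m\rceil$ & $(m-1)\lfloor n(m-1)/2\rfloor$\\
Copeland & $\Oh(m^2)$ & $m-1$ & $(m-1)\lfloor (m-1)/2\rfloor$\\
\bottomrule
\end{tabular}
\caption{Bounds and complexities stated by \citet{cgm} and proved again here, for
$m\geq3$ (and $n\geq2$ for the weighted uncovered set). We show that each bound is
attained, assuming $m\geq4$ for the upper bound on the weighted uncovered set.
Throughout, $\log n$ stands for the bit length of $n$.}
\label{tab:results}
\end{table}

\subsection{Related Work}

The closest work is that of \citet{cgm}, to whom the definitions and, apart from
the correction, the results are due. We also keep several of their ideas: the
breadth-first search tree, the reduction from \textsc{Set Cover} (which they carry
out for $n=2$), and the maximin construction. For Borda, the construction in the
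first case and the two lower bounds in the second appear in their appendix. What is
new is inequality~\eqref{eq:key}, which gives the correct value in the first case,
and the direct construction that replaces their analysis of the second. We know of
no other proof or correction of their theorem.

Supports rest on the necessary winners of \citet{konczak2005}, studied for partial
tournaments by \citet{aziz2015}. Testing a winner against one opponent at a time in
the least favourable completion, as in Lemma~\ref{lem:test}, is a standard device
of that literature. For Copeland, \citet[proof of Theorem~3.1]{beretta2021} already
describe a certificate as a list of wins of the champion together with a list of
losses for every other player.

Further from our question, \citet{cgm2024} study such explanations for profiles of
rankings, and \citet{cgmlosers} study supports that certify a defeat. The margin of
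victory \citep{brill2020,doring2023} counts the comparisons that must be reversed
to change an outcome, whereas an SMS counts those that must be shown to guarantee
it.

\section{Preliminaries}\label{sec:prelim}

Let $\C$ be a set of $m\geq2$ candidates, let $n\geq1$, and put $N=n(m-1)$. A
\emph{partial $n$-weighted tournament} $\X$ assigns nonnegative integers
$\mu_\X(x,y)$ to ordered pairs of candidates, with $\mu_\X(x,x)=0$ and
$\mu_\X(x,y)+\mu_\X(y,x)\leq n$. Of the $n$ comparisons between distinct $x$ and
$y$, it records $\mu_\X(x,y)$ as wins of $x$ and losses of $y$. Comparisons
recorded in neither direction are \emph{open}, and $\X$ is \emph{complete} if none
is open. Unweighted tournaments are the case $n=1$.

Throughout, $G=(\C,\mu)$ is complete, $w$ is a candidate, and
$R=\C\setminus\{w\}$ is the set of its \emph{rivals}. We consider the following
solutions.
\begin{itemize}
\item For $n=1$, $w$ is in the \emph{top cycle} $\TC(G)$ if it has a directed path
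to every rival, and in the \emph{uncovered set} $\UC(G)$ if paths of length at most
two suffice.
\item $w$ is in the \emph{weighted uncovered set} $\wUC(G)$ if every rival $c$
satisfies $\mu(w,c)>\mu(c,w)$, or $\mu(w,z)>\mu(c,z)$ for some
$z\notin\{w,c\}$.\footnote{This is the description with which
\citet[Lemma~7]{cgm} work. The definition of \citet{doring2023} also allows
$\mu(w,c)=\mu(c,w)$. The proof of Theorem~\ref{th:wuc} is valid for both.}
\item The \emph{maximin} rule $\MM$ selects the candidates $x$ with the highest
score $\min_{y\neq x}\mu(x,y)$.
\item The \emph{Borda} rule $\BO$ selects those with the highest score
$\sum_y\mu(x,y)$. For $n=1$ it is the \emph{Copeland} rule $\CO$.
\end{itemize}

\begin{example}\label{ex:running}
One voter ranks $u\succ x\succ v$ and two voters rank $v\succ u\succ x$. Then
$\mu(u,v)=1$, $\mu(u,x)=3$ and $\mu(v,x)=2$. The Borda scores of $u,v,x$ are
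$4,4,1$, so $\BO(G)=\{u,v\}$.
\end{example}

\section{Supports for Tournament Winners}\label{sec:ms}

Write $\X\subseteq\X'$ if $\mu_\X\leq\mu_{\X'}$ entrywise. A complete
$\X'\supseteq\X$ is a \emph{completion} of $\X$, and $w$ is a \emph{necessary
winner} of $\X$ if it wins in every completion.

\begin{definition}
Let $S$ be a solution and $w\in S(G)$. A \emph{support} for $w\in S(G)$ is a
partial tournament $\X\subseteq G$ of which $w$ is a necessary winner. Its
\emph{size} is $|\X|=\sum_{x,y}\mu_\X(x,y)$. An \emph{MS} is an inclusion-minimal
support, and an \emph{SMS} is an MS of least size.
\end{definition}

A support of least size is automatically inclusion-minimal, so the SMSs are simply
the supports of least size. We count the wins of $w$ and the losses of $c$ by
\[
  \WC(\X)=\sum_{y\in R}\mu_\X(w,y),\qquad L_\X(c)=\sum_{z\in\C}\mu_\X(z,c).
\]
A \emph{maxwin-SMS} maximizes $\WC$ among SMSs. Since each comparison has one
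loser,
\begin{equation}\label{eq:losses}
  |\X|\geq\sum_{c\in R}L_\X(c).
\end{equation}

\begin{lemma}\label{lem:test}
Under each of the following solutions, $w$ is a necessary winner of $\X$ if and
only if every rival $c$ satisfies the stated condition:
\begin{center}
\begin{tabular}{ll}
$\UC$: & $\X$ has a path of length at most two from $w$ to $c$;\\
$\wUC$: & $\mu_\X(w,c)>n/2$, or $\mu_\X(w,z)+\mu_\X(z,c)>n$ for some $z\notin\{w,c\}$;\\
$\MM$: & $\min_{y\in R}\mu_\X(w,y)+\max_z\mu_\X(z,c)\geq n$;\\
$\BO$: & $\WC(\X)+L_\X(c)\geq N$.
\end{tabular}
\end{center}
\end{lemma}

\begin{proof}
For complete $\X$, the conditions restate the definitions, using
$\mu_\X(c,z)=n-\mu_\X(z,c)$ for $z\neq c$. They remain true when weights increase,
so they are sufficient. If the condition fails for $c$, complete $\X$ so that $w$
loses all its open comparisons and $c$ wins all its open comparisons. No weight
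leaving $w$ or entering $c$ changes. Hence the condition still fails, and $w$ does
not win this completion.
\end{proof}

\section{Computing Smallest Supports}\label{sec:sms}

For each solution we first treat the size of an SMS, then its extreme values and
its computation. The four theorems are proved in place. The remaining verifications
are in the Appendix.

\subsection{Top Cycle and Uncovered Set}

\begin{theorem}\label{th:tc}
Let $n=1$, $S\in\{\TC,\UC\}$ and $w\in S(G)$. Every MS is a spanning out-tree
rooted at $w$, and so has size $m-1$. An SMS consisting of shortest paths from $w$
can be found in time $\Oh(m^2)$.
\end{theorem}

\begin{proof}
If the set $A$ of candidates reachable from $w$ in $\X$ is not $\C$, let $A$ lose
all its open comparisons with $\C\setminus A$; then $w$ still reaches only $A$.
Thus $\X\subseteq G$ is a support for $\TC$ exactly when $w$ reaches every rival in
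$\X$. For $\UC$ the same holds with paths of length at most two, by
Lemma~\ref{lem:test}. A breadth-first search tree from $w$ preserves distances from
$w$, so such a tree in a support is again a support. An MS therefore equals its own
search tree, and a search in $G$ produces an SMS.
\end{proof}

\subsection{Weighted Uncovered Set}

In an inequality $\mu_\X(w,z)+\mu_\X(z,c)>n$ both terms are positive. So by
Lemma~\ref{lem:test}, a support records at least one loss of every rival.

\begin{theorem}\label{th:wuc}
Fix $n\geq2$. Given $G$, $w\in\wUC(G)$ and an integer $k$, it is NP-complete to
decide whether some MS has size at most $k$.
\end{theorem}

\begin{proof}
The problem is in NP, since Lemma~\ref{lem:test} verifies a support of size at most
$k$. We reduce from \textsc{Set Cover}, which is NP-complete \citep{karp1972}:
given a family $\F$ of sets with union $U\neq\emptyset$, decide whether the least
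number $\tau$ of members covering $U$ is at most a given integer.

Take one rival for each $A\in\F$ and each $e\in U$. Put $\mu(w,A)=n$ and
$\mu(w,e)=0$, and let $\mu(A,e)$ be $1$ if $e\in A$ and $0$ otherwise. Any two
sets, and any two elements, split their comparisons $1$ to $n-1$. It suffices to
show that $w\in\wUC(G)$ and that an SMS has size $m-1+(n-1)\tau$.

Given a cover $D$, keep the $n$ wins of $w$ against each member of $D$, and one
loss of every other rival against a member of $D$. These $m-1+(n-1)|D|$ comparisons
pass the test of Lemma~\ref{lem:test}; in particular $w\in\wUC(G)$.

Conversely, given a support $\X$, let $D=\{A\in\F:\mu_\X(w,A)=n\}$. Each element
$e$ has some $z$ with $\mu_\X(w,z)+\mu_\X(z,e)>n$. Both terms are positive, so $z$
is a set containing $e$, the second term is $1$, and $z\in D$. Hence $D$ is a
cover. Its members have at least $n$ losses in $\X$ and the other rivals at least
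one, so $|\X|\geq m-1+(n-1)|D|$.
\end{proof}

\begin{proposition}\label{prop:wucbounds}
For $n\geq2$ and $m\geq3$, an SMS $\X$ for $w\in\wUC(G)$ satisfies
$n+m-2\leq|\X|\leq(n+1)(m-1)$. The lower bound is tight, and so is the upper bound
when $m\geq4$.
\end{proposition}

\subsection{Maximin}

\begin{theorem}\label{th:mm}
Let $w\in\MM(G)$ have maximin score $\sigma_w$. Put
$t=\min(\sigma_w,\lfloor n/2\rfloor)$ and $K=\{c\in R:\mu(w,c)\geq n-t\}$. Every
SMS has size $n(m-1)-t|K|$.
\end{theorem}

\begin{proof}
If $\sigma_w>\lfloor n/2\rfloor$ then $K=R$. So $t=\sigma_w$ whenever some rival
lies outside $K$.

Let $\X$ be a support and $s=\min_{y\in R}\mu_\X(w,y)\leq\sigma_w$. In $\X$, each
rival $c$ loses at least $s$ times to $w$ and, by Lemma~\ref{lem:test}, at least
$n-s$ times to some $z$. Hence
\[
L_\X(c)\geq\max(s,n-s)\geq\max(\lceil n/2\rceil,n-\sigma_w)=n-t.
\]
If $c\notin K$, then $\mu(w,c)<n-t\leq n-s$, so $z\neq w$ and
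$L_\X(c)\geq\mu_\X(w,c)+n-s\geq n$. Now \eqref{eq:losses} gives the lower bound.

To attain it, keep $n-t$ wins of $w$ against each $c\in K$. For $c\notin K$, keep
$t$ wins of $w$ against $c$ and $n-t$ wins of some $z$ against $c$. Such a $z$
exists because $c$ has maximin score at most $\sigma_w=t$, and $z\neq w$ because
$c\notin K$. As $n-t\geq t$, this is a support by Lemma~\ref{lem:test}.
\end{proof}

\begin{corollary}\label{cor:mm}
An SMS $\X$ for $w\in\MM(G)$ satisfies $\lceil n/2\rceil(m-1)\leq|\X|\leq n(m-1)$,
and both bounds are tight for $m\geq3$. A maxwin-SMS can be found in time
$\Oh(m^2\log n)$.
\end{corollary}

\subsection{Borda and Copeland}\label{sec:borda}

For Borda, Lemma~\ref{lem:test} says that a support showing $N-s$ wins of $w$ must
show $s$ losses of every rival, and that nothing more is required. This is all we
need for the main result.

\begin{theorem}\label{th:borda}
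Let $G$ be a complete $n$-weighted tournament on $m\geq2$ candidates, and let
$w\in\BO(G)$ have Borda score $\sigma_w$. Put $N=n(m-1)$, $d=N-\sigma_w$ and
$a=\min_{c\in R}\mu(w,c)$. The size of every SMS for $w\in\BO(G)$ is
\begin{enumerate}
\item[(i)] $\sum_{c\in R}\max\bigl(\mu(w,c),d\bigr)$ if $a\leq d$;
\item[(ii)] $N-\min\bigl(a,\lfloor N/m\rfloor\bigr)$ if $a>d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\X$ be any support and $s=N-\WC(\X)\geq d$. Each rival $c$ has at least $s$
losses in $\X$, of which at most $\mu(w,c)$ are wins of $w$. Counting the wins of
$w$ and then the other losses of the rivals in a set $B\subseteq R$ gives
\begin{equation}\label{eq:key}
  |\X|\;\geq\;(N-s)+\sum_{c\in B}\bigl(s-\mu(w,c)\bigr).
\end{equation}

(i) Take $B=\{c\in R:\mu(w,c)\leq d\}$. It is nonempty, so the right side of
\eqref{eq:key} is nondecreasing in $s$. Replacing $s$ by $d$ gives
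\[
  |\X|\;\geq\;\sigma_w+\sum_{c\in B}\bigl(d-\mu(w,c)\bigr)
  \;=\;\sum_{c\in R}\max\bigl(\mu(w,c),d\bigr).
\]
For a support of this size, keep all $N-d$ wins of $w$, and add losses of each
$c\in B$ until it has $d$. These losses exist in $G$, since no candidate has fewer
losses than the Borda winner $w$.

(ii) Let $t=\min(a,\lfloor N/m\rfloor)$. When $B$ is a single rival with
$\mu(w,c)=a$, \eqref{eq:key} reads $|\X|\geq N-a$. Also $|\X|\geq N-s$, and
$|\X|\geq(m-1)s$ by \eqref{eq:losses}, so
\begin{equation}\label{eq:avg}
  m|\X|\;\geq\;(m-1)(N-s)+(m-1)s\;=\;(m-1)N.
\end{equation}
As $|\X|$ is an integer, these bounds give $|\X|\geq N-t$.

To attain this, note that $d<a$ implies $md\leq d+(m-1)a\leq d+\sigma_w=N$. Hence
$d\leq t$, and
\[
  (m-1)t\;\leq\;N-t\;\leq\;\sigma_w .
\]
We can therefore keep $t\leq a$ wins of $w$ against each rival, and then further
wins of $w$ until there are $N-t$ in all. Every rival has at least $t$ losses, so
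this is a support of size $N-t$.
\end{proof}

\begin{corollary}\label{cor:borda}
For $m\geq3$, an SMS $\X$ for $w\in\BO(G)$ satisfies
$\lceil n(m-1)^2/m\rceil\leq|\X|\leq(m-1)\lfloor N/2\rfloor$, and both bounds are
tight.
\end{corollary}

\begin{proposition}\label{prop:bordaalgo}
A maxwin-SMS for $w\in\BO(G)$ can be found in time $\Oh(m^2\log n)$.
\end{proposition}

Setting $n=1$ gives the Copeland row of Table~\ref{tab:results}, and the following
formula.

\begin{corollary}\label{cor:cop}
Let $w\in\CO(G)$ have Copeland score $\sigma_w$. An SMS has size $m-1$ if $w$ beats
every rival, and size $(m-1)(m-1-\sigma_w)$ otherwise.
\end{corollary}

\begin{proof}
If $w$ beats every rival, then $a=1>d=0$ and $\lfloor N/m\rfloor=0$. Otherwise
$a=0$ and $d\geq1\geq\mu(w,c)$ for all $c$. Apply Theorem~\ref{th:borda}.
\end{proof}

\section{Comparison with the Published Borda Formula}\label{sec:compare}

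Theorem~15 of \citet{cgm} writes the condition $a\leq d$ as $\sigma_w\leq N-a$, and
gives the value $(m-1)d$ in that case. By Theorem~\ref{th:borda}(i), this value is
right if $\mu(w,c)\leq d$ for every rival $c$, and too small otherwise. The slip in
their proof is to deduce $\sigma_w+\mu(w,c)\leq N$ for every rival, when the
hypothesis gives it only for a rival that minimizes $\mu(w,c)$.

\begin{example}
In Example~\ref{ex:running} we have $N=6$, and $a\leq d=2$ for both winners. The
published formula gives size $4$ for each. But a support $\X$ for $u$ must satisfy
$\WC(\X)+L_\X(v)\geq6$, and since $\mu(u,v)=1$, at most one comparison is counted
in both terms. So $|\X|\geq5$. Theorem~\ref{th:borda} gives $2+3=5$ for $u$ and
$2+2=4$ for $v$.
\end{example}

Two remarks in their paper are affected. First, as the example shows, tied Borda
winners can have SMSs of different sizes. Second, for given $n$ and $m$ the size is
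not a function of $\sigma_w$ and $a$ alone. Take $n=5$ and $m=4$, and let the
rivals split their mutual comparisons $3$ to $2$. Whether the weights
$\mu(w,\cdot)$ are $(5,3,3)$ or $(4,4,3)$, candidate $w$ is the Borda winner, with
$\sigma_w=11$, $a=3$ and $d=4$. The SMS sizes are $13$ and $12$.

\section{Conclusions}

Counting each comparison at its loser gives lower bounds that explicit supports
meet. For Borda this removes the need to analyse how SMSs can be transformed into
one another, and it yields the exact size for every winner. The correction leaves
the Copeland formula and the entries of Table~\ref{tab:results} intact. It also
shows that SMS size can break ties between Borda winners, a refinement that could
be compared with the margin of victory.

\appendix

\section{Remaining Proofs for Section~\ref{sec:sms}}

None of the four theorems depends on this appendix.

\begin{proof}[Proof of Proposition~\ref{prop:wucbounds}]
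In a support, some two rivals have more than $n$ losses together: take $z$ and $c$
if the second alternative of Lemma~\ref{lem:test} holds for some $c$, and any two
rivals otherwise. The other $m-3$ rivals have a loss each, so $|\X|\geq n+m-2$.
Equality holds in the tournament of Theorem~\ref{th:wuc} with $\F=\{U\}$ and
$|U|=m-2$.

At most $n+1$ comparisons witness the condition for one rival, which gives the
upper bound. For $m\geq4$, put $\mu(w,c)=1$ for every rival, arrange the rivals in
a directed cycle with weights $n$, and split the other pairs $1$ to $n-1$. The
condition for $c$ holds only through its predecessor $z$ on the cycle, and requires
$\mu_\X(w,z)=1$ and $\mu_\X(z,c)=n$. So $w\in\wUC(G)$ and every support has size at
least $(n+1)(m-1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mm}]
The bounds follow from $0\leq t|K|\leq\lfloor n/2\rfloor(m-1)$. The lower one is
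attained when $w$ wins all its comparisons. The upper one is attained when a
directed cycle with weights $n$ passes through all candidates, since all maximin
scores are then $0$.

In an SMS, the proof of Theorem~\ref{th:mm} forces $L_\X(c)=n-t$ on $K$ and
$L_\X(c)=n$ on $R\setminus K$. Hence $\mu_\X(w,c)\leq n-t$ on $K$, and
$\mu_\X(w,c)=s\leq t$ on $R\setminus K$. The support constructed there meets these
limits, so it is a maxwin-SMS. Building it takes $\Oh(m^2)$ operations on integers
at most $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:borda}]
Inequality~\eqref{eq:avg} holds for every support and gives the lower bound, which
equals $N-\lfloor N/m\rfloor$. By Theorem~\ref{th:borda}(ii), it is attained when
$w$ wins all its comparisons.

The construction in case (i) gives a support of size
$\sum_{c\in R}\max(\mu(w,c),d)$ whether or not $a\leq d$. Candidates have $N/2$
losses on average, so $d\leq\lfloor N/2\rfloor$. Since $m\geq3$, also
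$\mu(w,c)\leq n\leq\lfloor N/2\rfloor$. This proves the upper bound, and
Theorem~\ref{th:borda}(i) gives equality when $d=\lfloor N/2\rfloor$.

To obtain this value of $d$, give every pair $\lfloor n/2\rfloor$ wins each way.
If $n$ is odd, add an unweighted tournament with out-degrees at most
$\lceil(m-1)/2\rceil$: a regular one if $m$ is odd, and a regular one on $m+1$
vertices with a vertex deleted if $m$ is even. No Borda score then exceeds
$\lceil N/2\rceil$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bordaalgo}]
The SMS built in case (i) of Theorem~\ref{th:borda} contains every win of $w$, and
the one built in case (ii) contains only wins of $w$. Each is therefore a
maxwin-SMS.

To add comparisons up to a target, scan the relevant weights once, taking from each
the smaller of what it still offers and what is still needed. Including the
computation of $\sigma_w$ and $a$, there are $\Oh(m)$ scans of length $\Oh(m)$.
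Within a scan the running total moves in one direction by steps of at most $n$, so
carries amortize as in a binary counter, and the scan costs $\Oh(m\log n)$.
Computing $N$, $\lfloor N/m\rfloor$ and the targets also fits within the total of
$\Oh(m^2\log n)$.
\end{proof}

\end{document}
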